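# Bayesian Datamining on Noisy Contingency Tables in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dwork and Nissim showed that a database can answer a sublinear number of counting queries privately by adding noise, and that certain statistics can be mined from the answers. To make full use of the answers, an analyst must sample from the contingency tables that fit them. For exact answers this is NP-hard, already for three-way tables. We prove that noise removes the hardness.

Consider a table with $N$ cells, counts at most $M$, and independent log-concave prior weights, for instance uniform ones. Suppose the noise is Gaussian, with variance at least a large constant times $\log^3(2NM)$ times the maximum number of queries involving one cell. Then, whatever the queries and the answers, resampling one cell at a time converges to the posterior in time polynomial in $N$ and $M$. This gives Bayesian inference about an unknown population from adaptive queries to the whole database, under any Dirichlet prior with parameters at least 1. The time is polynomial in the numbers of rows, record types and queries. For linear queries with real coefficients, a logarithmic factor in the variance is necessary unless NP = RP.

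**Keywords:** Data Privacy, Statistical Databases, Contingency Tables, Markov Chain Monte Carlo.

## 1 Introduction

Building on work of Dinur and Nissim [12], Dwork and Nissim [14] studied a database of $n$ rows that answers $T=o(n)$ counting queries, adding noise of variance about $T\,\mathrm{polylog}(n)$ to each. They proved that this SuLQ mechanism is private. They then showed that it is useful, by designing estimators for particular statistics, including some that no single query reports.

We ask whether an efficient analyst can extract *everything* the answers say. In Bayesian terms, the task is to sample from the posterior distribution. Samples give the best estimate of any bounded statistic, measures of uncertainty, and synthetic databases consistent with what was published.

**Tables.** Answers to counting queries depend only on the database's contingency table, which lists the number of records of each type. Suppose three custodians hold the attribute pairs $(\alpha,\beta)$, $(\beta,\gamma)$ and $(\alpha,\gamma)$, and each publishes its two-way table. If the counts are exact, it is NP-complete to decide whether any three-way table fits them [19]. The moves needed to connect the tables that fit can be arbitrarily complicated [10].

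**Noise.** It is not obvious that noise helps. An analyst who does not know the population must allow each count to range over an interval much wider than the noise. Cells sharing a query can then be almost perfectly correlated, so arguments based on weak dependence do not apply. Nor can the counts be treated as real numbers, since many cells may be empty or nearly so.

**Methodology.** We blur every cell by a Gaussian of logarithmic variance, and prove that the blurred posterior is log-concave up to a negligible error. For continuous variables this would follow from Prékopa's theorem. For integers it can fail, and it is the noise in the answers that makes it true. The proof replaces the interaction between cells by a random complex field, in which they behave as if independent.

### 1.1 Our Results

1. *Sampling and counting (Theorem 1).* Let the prior be a product of log-concave weights on $\{0,\dots,M\}$. Let the variance of the Gaussian noise exceed the squared Euclidean sensitivity by a factor $(C\log 2NM)^3$, for an absolute constant $C$. Then the single-cell Gibbs sampler mixes in $\mathrm{poly}(N,M)$ steps, for every matrix of linear queries and every vector of answers. The weighted number of tables can also be approximated in polynomial time.

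2. *An unknown population (Theorem 2).* Let the rows be drawn from a population that has a Dirichlet prior with parameters at least 1. Under the same noise condition, the posterior given adaptive counting queries can be sampled in time polynomial in $N$, $n$ and $T$. With high probability over the interaction, this extends to the binomial noise of [14] when $N$ is polynomial in $n$. In the example of three custodians, Gaussian noise of standard deviation $O(\log^{3/2}(Nn))$ suffices.

3. *Necessity (Theorem 3).* For linear queries with real coefficients, the factor in item 1 cannot be reduced to a small multiple of $\log(NM)$ unless NP = RP. This holds even for the uniform prior.

The algorithms keep the whole table, so with $k$ binary attributes they are polynomial in $n$ when $k=O(\log n)$. Queries may select subpopulations by attribute values. We do not treat queries that name arbitrary sets of row indices, which [14] also allows.

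### 1.2 Related Work

Diaconis and Sturmfels [11] introduced Markov bases for sampling tables with exact margins. Fienberg, Makov and Steele [17] used them for disclosure limitation. Classical polynomial-time results require special structure, such as two-way tables with large margins [15] or with a bounded number of rows [9], or polytopes containing a large ball [22].

Under differential privacy [13], Barak et al. [4] construct one table that is consistent with noisy marginals. Inference that accounts for the noise was advocated by Williams and McSherry [27]. Bernstein and Sheldon [6] use a normal approximation. Ju, Awan, Gong and Rao [21] run a Markov chain on the hidden database, bound its acceptance probabilities, and prove ergodicity. We know of no earlier polynomial bound for arbitrary queries and a uniform or Dirichlet prior.

For $M=1$ the posterior is an Ising model with a negative semidefinite interaction. Eldan, Koehler and Zeitouni [16] treat interactions of small operator norm. Mikulincer and Sohn [25] allow one large negative eigenvalue, and Guo, Spielman and Zhang [18] give a spectral criterion that they apply to vector balancing. Our concern is large $M$, where a single cell can move the answers by far more than the noise.

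We borrow several ideas. Decomposing a measure by a Gaussian observation follows [5,8]. The passage from correlation bounds to a spectral gap follows [2,3]. The complex Langevin equation is due to Parisi [26]. Its formal justification, and the boundary terms that can invalidate it, are described in [1]; Section 4 bounds those terms in our setting. Section 6.1 rests on the lattice smoothing phenomenon of [24].

## 2 Preliminaries

**Notation.** The product $v\cdot v'=\sum_t v_tv'_t$ involves no conjugation. For functions of a complex vector, $\partial=\frac12(\nabla_{\rm Re}-i\nabla_{\rm Im})$ and $\bar\partial=\frac12(\nabla_{\rm Re}+i\nabla_{\rm Im})$. The letter $\xi$ denotes a standard real Gaussian vector, independent of everything else. Running times count operations on real numbers.

Put $\ell=C\log(2NM)$. A quantity is *moderate* if its magnitude is at most $(NM\ell)^{O(1)}$. It is *tiny* if its magnitude is at most $(NM\ell)^{O(1)}e^{-\Omega(\ell)}$. The implied constants are absolute and do not depend on $C$. We choose $C$ last, so that every tiny quantity in the proof is smaller than the reciprocal of every moderate one. By Cauchy–Schwarz, a random variable with moderate moments contributes a tiny amount on an event of tiny probability. We use this without comment.

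### 2.1 The Database Model

There are $N$ record types, and $x_j$ is the number of rows of type $j$. A counting query $g:[N]\to\{0,1\}$ has exact answer $\sum_j g(j)x_j$. Suppose $T$ queries are answered with independent Gaussian noise of variance $\sigma^2$. Let $A$ be the matrix with entries $g_t(j)/\sigma$, and let $y$ be the vector of answers divided by $\sigma$. The likelihood of $x$ is proportional to $e^{-\|Ax-y\|^2/2}$, also when the queries are adaptive.

A nonnegative weight $w$ on the integers is *log-concave* if its support is a nonempty interval and $w(u)^2\ge w(u-1)w(u+1)$ for all $u$.

**Definition 1.** A *noisy table* is a distribution on $\{0,\dots,M\}^N$ of the form
$$\mu(x)\propto\prod_{j}w_j(x_j)\;e^{-\|Ax-y\|^2/2},$$
where the $w_j$ are log-concave, $y\in\mathbb R^T$, and $A$ is a real matrix with columns $a_1,\dots,a_N$.

In Sections 3–5 we assume $\|a_j\|^2\le\ell^{-3}$ for all $j$. Multiplying $w_j(u)$ by $e^{u\,a_j\cdot y}$, we may take $y=0$. Only $A^{\mathsf T}A$ then matters, so we may take $T=N$. We write
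$$\mathcal E_\mu(f)=\sum_j\mathbf E_\mu\mathbf{Var}(f\mid x_{-j}).$$

### 2.2 Probability Tools

Call a weight $p$ *$\kappa$-curved* if $p(u)e^{\kappa u^2/2}$ is log-concave. If $p$ is such a distribution with mode $\bar u$, summing second differences of $\log p$ gives
$$p(\bar u\pm l)\le e^{-\kappa l(l-1)/2}\qquad(l\ge0).\tag{1}$$
Poisson summation gives
$$\sum_{u\in\mathbb Z}e^{-(u-z)^2/2\sigma^2}=\sigma\sqrt{2\pi}\Big(1+2\sum_{l\ge1}e^{-2\pi^2\sigma^2l^2}\cos2\pi lz\Big).\tag{2}$$

We also use two standard facts.

* An $L$-Lipschitz real function of a standard Gaussian vector has variance at most $L^2$, and deviates from its mean by $t$ with probability at most $2e^{-t^2/2L^2}$ [23]. The same holds for functions of Brownian motion, when a change $\int_0^\cdot\phi$ of the path is measured by $\|\phi\|_{L^2}$.
* A density $e^{-V}$ with $\nabla^2V\succeq\epsilon I$ satisfies $\mathbf{Var}\,g\le\epsilon^{-1}\mathbf E\|\nabla g\|^2$ [7].

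## 3 Confined Tables

**Definition 2.** A noisy table is *confined* if all its weights are $(1/\ell)$-curved. We then denote them by $\nu_j$.

Confinement is preserved by fixing cells and by exponential tilts. We keep the same $\ell$ when cells are fixed. Section 5 shows that a general noisy table is, after a mild reweighting, a mixture of confined ones.

We begin with one cell in a complex field. For a $(1/\ell)$-curved weight $\nu$ on $\{0,\dots,M\}$, let
$$Z(h)=\sum_u\nu(u)e^{hu},\qquad\langle f\rangle_h=\frac1{Z(h)}\sum_uf(u)\nu(u)e^{hu}.$$
Write $\mathrm{Cov}_h(f,g)=\langle fg\rangle_h-\langle f\rangle_h\langle g\rangle_h$ and $s(h)=\mathrm{Cov}_h(u,u)$. Set $\theta=1/(200\ell)$.

**Lemma 1.** *Let $|\mathrm{Im}\,h|\le3\theta$. Let $b$ be a real function, $\beta$ a real number and $\zeta$ a complex number, all moderate. Then:*

1. $|Z(h)|\ge0.98\,Z(\mathrm{Re}\,h)$.
2. $|s(h)|^2\le\ell\,\mathrm{Re}\,s(h)+\text{tiny}$.
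3. $\mathrm{Re}\,\mathrm{Cov}_h(\beta u-\bar\zeta u,\ \beta u+\zeta u)\le\ell\beta^2+\text{tiny}$.
4. $\mathrm{Re}\,\mathrm{Cov}_h(b-\bar\zeta u,\ b+\zeta u)\le\frac54\,\mathrm{Re}\langle b^2\rangle_h+\text{tiny}$.

*Proof.* 1. Let $p(u)\propto\nu(u)e^{u\,\mathrm{Re}\,h}$ have mode $\bar u$, and put $\varphi(u)=(u-\bar u)\,\mathrm{Im}\,h$. By (1), $|u-\bar u|\le\ell$ outside a set of tiny $p$-measure, and then $|\varphi|\le0.015$. Hence $|\mathbf E_pe^{i\varphi}-1|\le0.02$, which proves the claim.

It also follows that the complex weights defining $\langle\cdot\rangle_h$ are $p(u)(1+r(u))$, where $1+r=e^{i\varphi}/\mathbf E_pe^{i\varphi}$. We have $|r|\le3$ always, and $|r|\le0.04$ outside a set of tiny measure.

2. Draw $U,U'$ independently from $p$, and put $S=U+U'$ and $D=U-U'$. The product $\omega=(1+r(U))(1+r(U'))$ depends only on $S$ and has mean 1. With $\kappa(S)=\mathbf E[D^2/2\mid S]$ we therefore have
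$$s(h)=\mathbf E[\kappa\omega],\qquad\ell-s(h)=\mathbf E[(\ell-\kappa)\omega].$$

Given $S$, the law of $D$ on $S+2\mathbb Z$ is proportional to $w(\frac{S+D}2)w(\frac{S-D}2)e^{-D^2/4\ell}$, with $w$ log-concave. The product of the two $w$-factors is nonincreasing in $|D|$, so deleting it can only increase the mean of $D^2$. Without it, that mean is $2\ell+\text{tiny}$, by differentiating (2) in $\sigma$. Thus $0\le\kappa\le\ell+\text{tiny}$.

Outside a tiny event, $\omega$ lies in the convex cone $|\arg|\le\pi/4$. So $s(h)$ and $\ell-s(h)$ are both within a tiny distance of this cone. Any two points of the cone have nonnegative real inner product. Hence $\mathrm{Re}\big(\overline{s(h)}(\ell-s(h))\big)\ge-\text{tiny}$, as required.

3. Put $v=\beta+\zeta$ and $s=s(h)$. By part 2, the left side is
$$2\beta\,\mathrm{Re}(sv)-|v|^2\mathrm{Re}\,s\le2|\beta||sv|-|sv|^2/\ell+\text{tiny}\le\ell\beta^2+\text{tiny}.$$

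4. Norms here are in $L^2(p)$. For moderate $f_1,f_2$ of $p$-mean zero,
$$\mathrm{Cov}_h(f_1,f_2)=\mathbf E_p[(1+r)f_1f_2]-\mathbf E_p[rf_1]\,\mathbf E_p[rf_2].$$
This differs from $\mathbf E_p[f_1f_2]$ by at most $0.05\|f_1\|\|f_2\|+\text{tiny}$. Let $f$ and $g$ be $b$ and $\zeta u$, centered under $p$. Up to a tiny error, the left side of the claim is at most
$$\|f\|^2-\|g\|^2+0.05(\|f\|+\|g\|)^2\le1.1\,\mathbf E_pb^2.$$
Finally, $\mathrm{Re}\langle b^2\rangle_h\ge0.96\,\mathbf E_pb^2-\text{tiny}$. ∎

## 4 Correlations in a Confined Table

This section proves the following bounds. The second is the essential one, and we will need its error to be far smaller than $1/M^2$.

**Proposition 1.** *In every confined table:*

1. $\mathrm{Cov}(Ax)\preceq6I$.
2. $\mathrm{Cov}(x)\preceq(\ell+\text{tiny})I$.
3. *For real functions with $|b_j|\le1$, $\ \mathbf{Var}\big(\sum_jb_j(x_j)\big)\le\frac54\sum_j\mathbf E\,b_j(x_j)^2+\text{tiny}$.*

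### 4.1 A Complex Diffusion

We will obtain variances by differentiating means. Fix real functions $b_j$ with $|b_j|\le M$, and let $\mu^\tau$ be the distribution with weights $\nu_je^{\tau b_j}$. We take $|\tau|\le\tau_0$, where $1/\tau_0$ is a sufficiently large moderate number, and we suppress $\tau$ until Section 4.3. Let $\langle\cdot\rangle_{j,h}$ denote the complex average for cell $j$. By Lemma 1(1), averages of moderate functions have moderate derivatives of each fixed order in $(h,\tau)$ when $|\mathrm{Im}\,h|\le3\theta$.

We extend these averages to all of $\mathbb C$. Let $\chi$ be a smooth odd function with moderate derivatives, such that $\chi(q)=q$ for $|q|\le\theta$, $|\chi|\le3\theta$ and $0\le\chi'\le1$. From now on, $\langle f\rangle_{j,h}$ is evaluated at $\mathrm{Re}\,h+i\chi(\mathrm{Im}\,h)$ in place of $h$. Define
$$m_j(h)=\langle u\rangle_{j,h}+i\ell\big(\mathrm{Im}\,h-\chi(\mathrm{Im}\,h)\big)\qquad(h\in\mathbb C),$$
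$$\Gamma(h)=\sum_ja_j\,m_j(a_j\cdot h)\qquad(h\in\mathbb C^T).$$
The map $\Gamma$ commutes with conjugation. It is holomorphic, and of norm at most $4NM$, on
$$\Omega=\{h\in\mathbb C^T:\ |\mathrm{Im}\,a_j\cdot h|<\theta\text{ for all }j\}.$$

Writing $D$ for the real derivative, we claim that everywhere
$$\mathrm{Re}\big(\bar v\cdot D\Gamma(h)v\big)\ge-\tfrac12\|v\|^2.\tag{3}$$
Take $\tau=0$ first, and consider one cell and a direction $\zeta\in\mathbb C$. Put $q=\mathrm{Im}\,\zeta$, $\lambda=1-\chi'\in[0,1]$ and $\zeta'=\zeta-i\lambda q$. Then $Dm_j\,\zeta=s\zeta'+i\ell\lambda q$, where $s$ is the complex variance. By Lemma 1(2),
$$\mathrm{Re}(\bar\zeta\,Dm_j\,\zeta)\ge|s\zeta'|^2/\ell-\lambda|q||s\zeta'|+\ell\lambda^2q^2-\text{tiny}\cdot|\zeta|^2\ge-\text{tiny}\cdot|\zeta|^2.$$
Summing over cells gives (3) with a tiny constant. Since $\partial_\tau D\Gamma$ is moderate, (3) holds for $|\tau|\le\tau_0$.

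Let $B_t$ be a standard Brownian motion in $\mathbb R^T$. For $0\le t\le2\ell$, let $\Phi_t(h)$ solve
$$d\Phi_t=-\big(\Phi_t+\Gamma(\Phi_t)\big)\,dt+i\sqrt2\,dB_t,\qquad\Phi_0=h.$$
Inequality (3) has three consequences.

* If $B$ is changed by $\int_0^\cdot\phi$, the distance $\Delta_t$ between two solutions obeys $\dot\Delta_t\le-\Delta_t/2+\sqrt2\|\phi_t\|$. Hence $\|\Phi_t(h)-\Phi_t(h')\|\le e^{-t/2}\|h-h'\|$. Also, $\Phi_t(p+i\xi)$ is a $\sqrt2$-Lipschitz function of $(\xi,B)$.
* Derivatives of $\Phi_t$ of each fixed order in $(h,\tau)$ are moderate on every path. Indeed, each solves the contracting linearized equation, forced by derivatives of lower order.
* By Itô's formula, fixed moments of $\|\Phi_t(h)\|$ are at most a moderate multiple of $(1+\|h\|)^{O(1)}$.

**Lemma 2.** *For every real $p$, the paths started at $p+i\xi$ and at $p$ stay in $\Omega$ until time $2\ell$, except with tiny probability.*

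*Proof.* Replacing $(\xi,B)$ by $(-\xi,-B)$ conjugates the path. So $\mathrm{Im}\,a_j\cdot\Phi_t$ has mean zero. It is $\sqrt2\,\ell^{-3/2}$-Lipschitz, and therefore exceeds $\theta/2$ in magnitude with probability at most $2e^{-\theta^2\ell^3/16}$, which is tiny.

Take a union bound over $j$ and over a grid of times with spacing $\theta/(20NM)$. Inside $\Omega$, the drift of $\mathrm{Im}\,a_j\cdot\Phi_t$ is at most $5NM$. An exit between grid points thus requires some $\sqrt2\,a_j\cdot B$ to move by $\theta/4$ within one interval. By the reflection principle, this too has tiny probability. ∎

### 4.2 From the Table to the Diffusion

For $x\sim\mu^\tau$ define the complex field
$$H=-Ax+i\xi.$$
A smooth function on $\mathbb C^T$ is *tame* if it and its derivatives of each fixed order are at most a moderate multiple of $(1+\|h\|)^{O(1)}$. A tame function $O$ is *almost holomorphic* if $\mathbf E\|\bar\partial O(p+i\xi)\|^2$ is tiny, uniformly over real $p$ with $\|p\|\le NM$.

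**Lemma 3.** *If $O$ is almost holomorphic and $f$ is moderate, then*
$$\mathbf E\big[\big(f(x_j)-\langle f\rangle_{j,\,a_j\cdot H}\big)O(H)\big]\ \text{ is tiny.}$$

*Proof.* Condition on $x_{-j}$, and let $q$ be the conditional law of $x_j$. It is within a factor 2 of the conditional law at $\tau=0$. The latter is $(1/\ell)$-curved; call its mode $\bar u$. Put
$$W=\sum_{j'\ne j}a_{j'}x_{j'}+\bar ua_j,\qquad v_u=(u-\bar u)a_j,\qquad\tilde q(u)=q(u)e^{\|v_u\|^2/2}.$$
By (1), $\tilde q(u)=O(1)$. Moreover, $\tilde q(u)$ is proportional to the weight of $u$ times $e^{-v_u\cdot W}$.

Let $Q_u(h)=(f(u)-\langle f\rangle_{j,a_j\cdot h})O(h)$. We have $p+i\xi\in\Omega$ except with tiny probability, so $\mathbf E\|\bar\partial Q_u(p+i\xi)\|$ is tiny for $\|p\|\le NM$. For $0\le t\le1$ set
$$I_u(t)=e^{t^2\|v_u\|^2/2}\,\mathbf E\big[e^{itv_u\cdot\xi}\,Q_u(-W-(1-t)v_u+i\xi)\big].$$
Gaussian integration by parts gives
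$$I_u'(t)=2e^{t^2\|v_u\|^2/2}\,\mathbf E\big[e^{itv_u\cdot\xi}\,v_u\cdot\bar\partial Q_u(-W-(1-t)v_u+i\xi)\big].$$
Thus $q(u)I_u'(t)$ is tiny.

The conditional expectation we want is $\sum_uq(u)I_u(0)$. Up to a tiny error it equals
$$\sum_uq(u)I_u(1)=\mathbf E\sum_u\tilde q(u)e^{iv_u\cdot\xi}Q_u(h),\qquad h=-W+i\xi.$$
As a function of $u$, the coefficient $\tilde q(u)e^{iv_u\cdot\xi}$ is proportional to the weight of $u$ times $e^{u\,a_j\cdot h}$. By the definition of $\langle f\rangle$, the inner sum vanishes whenever $h\in\Omega$. The complementary event has tiny probability. ∎

Write $G_t=\Phi_t(0)$.

**Lemma 4.** *If $F$ is tame and holomorphic on $\Omega$, then $\mathbf EF(H)=\mathbf EF(G_t)+\text{tiny}$ for all $t\in[\ell,2\ell]$.*

*Proof.* Let $U_t(h)=\mathbf EF(\Phi_t(h))$, a tame function. If the path from $h$ stays in the open set $\Omega$ until time $t$, so do the paths from nearby points. In that case $F\circ\Phi_t$ is holomorphic near $h$. By Lemma 2, $\bar\partial U_t$ and its first derivatives therefore have tiny second moments at $p+i\xi$, for $\|p\|\le NM$. In particular, the components of
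$$O=-i\nabla_{\rm Im}U_t=(\partial-\bar\partial)U_t$$
are almost holomorphic.

Kolmogorov's backward equation reads
$$\partial_tU_t=\Delta_{\rm Im}U_t-(h+\Gamma)\cdot O-2\,\mathrm{Re}(h+\Gamma)\cdot\bar\partial U_t,$$
where $\Delta_{\rm Im}$ is the Laplacian in the imaginary coordinates. Gaussian integration by parts gives
$$\mathbf E\Delta_{\rm Im}U_t(H)=\mathbf E[i\xi\cdot O(H)]=\mathbf E[(H+Ax)\cdot O(H)].$$
Consequently
$$\frac d{dt}\mathbf EU_t(H)=\sum_j\mathbf E\big[(x_j-m_j(a_j\cdot H))\,a_j\cdot O(H)\big]+\text{tiny}.$$
This is tiny by Lemma 3, because $m_j(a_j\cdot H)=\langle u\rangle_{j,a_j\cdot H}$ when $H\in\Omega$. Hence $\mathbf EF(H)=\mathbf EF(\Phi_t(H))+\text{tiny}$. To finish, use $\|\Phi_t(H)-G_t\|\le e^{-\ell/2}\|H\|$. ∎

Combining Lemma 3 for $O=1$ with Lemma 4, we get, for moderate $f$ and $t\in[\ell,2\ell]$,
$$\mathbf E_{\mu^\tau}f(x_j)=\mathbf E\langle f\rangle_{j,\,a_j\cdot G_t}+\text{tiny}.\tag{4}$$

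### 4.3 Proof of Proposition 1

For part 1, take $\tau=0$ and a real unit vector $v$. We have $\mathbf E\,v\cdot H=-\mathbf E\,v\cdot Ax$ and $\mathbf E(v\cdot H)^2=\mathbf E(v\cdot Ax)^2-1$. By Lemma 4,
$$\mathbf{Var}(v\cdot Ax)\le1+\mathbf E|v\cdot G_\ell-\mathbf E\,v\cdot G_\ell|^2+\text{tiny}.$$
The real and imaginary parts of $v\cdot G_\ell$ each have variance at most 2. This proves part 1.

For the other parts, let $S_b=\sum_jb_j(x_j)$. The derivative of $\mathbf E_{\mu^\tau}S_b$ at $\tau=0$ is $\mathbf{Var}\,S_b$. Both expectations in (4) have moderate second derivatives in $\tau$, and they differ by a tiny amount $\epsilon$ throughout $|\tau|\le\tau_0$. Difference quotients with step $\sqrt\epsilon$ show that their derivatives at $0$ also differ by a tiny amount.

Let $g_t=\partial_\tau G_t$ at $\tau=0$; it is moderate on every path. Put $\zeta_j=a_j\cdot g_t$. Let $\mathrm{Cov}_j$ be the complex covariance of cell $j$ at $a_j\cdot G_t$, and let $\mathbf E'$ denote expectation restricted to the event $G_t\in\Omega$. For $t\in[\ell,2\ell]$ we obtain
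$$\mathbf{Var}\,S_b=\mathbf E'\sum_j\mathrm{Re}\,\mathrm{Cov}_j(b_j,\ b_j+\zeta_ju)+\text{tiny}.\tag{5}$$

While $G_t\in\Omega$, differentiating the diffusion in $\tau$ gives
$$\dot g_t=-g_t-\sum_ja_j\,\mathrm{Cov}_j(u,\ b_j+\zeta_ju).$$
Take the real inner product with $g_t$, and write $e(t)=\mathbf E\|g_t\|^2$. Then
$$R(t):=\mathbf E'\sum_j\mathrm{Re}\,\mathrm{Cov}_j(\bar\zeta_ju,\ b_j+\zeta_ju)=-\tfrac12\dot e(t)-e(t)+\text{tiny}.$$
Average this over $[\ell,2\ell]$ with weight $e^{2t}$. Since $e(2\ell)\ge0$ and $e(\ell)$ is moderate, the average is at most a tiny number. So $R(t)\le\text{tiny}$ for some $t$ in this interval. For that $t$, (5) yields
$$\mathbf{Var}\,S_b\le\mathbf E'\sum_j\mathrm{Re}\,\mathrm{Cov}_j(b_j-\bar\zeta_ju,\ b_j+\zeta_ju)+\text{tiny}.$$

For part 2, take $b_j(u)=\beta_ju$ with $\|\beta\|=1$ and apply Lemma 1(3). For part 3, apply Lemma 1(4), and then (4) with $f=b_j^2$. ∎

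## 5 Sampling Noisy Tables

We first treat confined tables. The additive error in Proposition 1(3) matters only for very unlikely cell values, so we handle those separately.

**Proposition 2.** *Every confined table $\mu$ satisfies $\mathbf{Var}_\mu f\le2\sqrt N\,\mathcal E_\mu(f)$ for all $f$.*

*Proof.* For families $b=(b_j)$ of real functions, put
$$\|b\|^2=\sum_j\mathbf E\,b_j(x_j)^2,\qquad Q(b,b')=\sum_{j\ne j'}\mathrm{Cov}\big(b_j(x_j),b'_{j'}(x_{j'})\big).$$
We first prove that $Q(b,b)\le\frac12\|b\|^2$.

The joint law of two cells $j,j'$ is proportional to $\nu_j(u)\nu_{j'}(u')e^{\Psi(ua_j+u'a_{j'})}$. Here $\Psi(v)$ is the logarithm of the total weight of the other cells when $v$ is added to their contribution to $Ax$. Its Hessian is $\mathrm{Cov}(Ax)-I$, computed in a confined table on the other cells. By Proposition 1(1), $\|\nabla^2\Psi\|\le5$. The same applies with one cell singled out. So the marginal $P_j$, and the conditional laws $P(\cdot\mid u)$ of $x_{j'}$ given $x_j=u$, are $1/(2\ell)$-curved.

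Let $\bar u$ be a mode of $P_j$, let $d=|u-\bar u|$, and let $q=P(\cdot\mid\bar u)$. Then $P(\cdot\mid u)\propto qe^\varphi$, where $\varphi$ is Lipschitz with constant $\lambda=5d\ell^{-3}$ and vanishes at a mode of $q$. We have $P_{j'}\ge q/(M+1)$ and $\mathbf E_qe^\varphi\ge1/(M+1)$. Using (1) for $q$ and then for $P_j$,
$$\sum_{u'}\frac{P(u'\mid u)^2}{P_{j'}(u')}\le(M+1)^4\max_{l\ge0}e^{2\lambda l-l(l-1)/4\ell}\le(M+1)^4e^{1+8\ell\lambda^2}\le e^2(M+1)^4P_j(u)^{-1/2}.$$

Consider the matrix of $Q$ in the orthonormal basis $\mathbf 1[x_j=u]/\sqrt{P_j(u)}$. By the last display, row $(j,u)$ has squared norm at most $e^2N(M+1)^4P_j(u)^{1/2}$. Call $(j,u)$ *rare* if $1/P_j(u)$ exceeds a moderate threshold. We choose the threshold so that the rare rows together have Frobenius norm at most $1/20$.

Let $b^\circ$ be $b$ with its rare entries set to zero. Then
$$Q(b,b)-Q(b^\circ,b^\circ)=Q(b-b^\circ,\ b+b^\circ)\le\|b\|^2/10.$$
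The entries of $b^\circ$ are at most a moderate multiple of $\|b\|$. After centering and rescaling, Proposition 1(3) gives $Q(b^\circ,b^\circ)\le(\frac14+\text{tiny})\|b\|^2$. This proves the claim.

The rest is the local-to-global argument of [2,3]. Take $b_j=\mathbf E[f\mid x_j]-\mathbf Ef$. Then
$$\|b\|^2=\mathrm{Cov}\Big(f,\sum_jb_j\Big)\le\big(\tfrac32\mathbf{Var}f\big)^{1/2}\|b\|,$$
so $\sum_j\mathbf{Var}\,\mathbf E[f\mid x_j]\le\frac32\mathbf{Var}f$. This remains true after fixing any cells.

Let $V_r$ be the expected conditional variance of $f$ when a uniformly random set of $r$ cells is left free. By the law of total variance, $V_{r-1}\ge(1-\frac3{2r})V_r$ for $r\ge2$. Now $V_N=\mathbf{Var}f$, $V_1=\mathcal E_\mu(f)/N$, and $\prod_{r=2}^N(1-\frac3{2r})\ge1/(2N^{3/2})$. ∎

We can now analyze the following algorithm.

> **Gibbs Sampler $\mathcal G$**
>
> Input: weights $w_j$, a matrix $A$, and answers $y$.
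>
> 1. Set each $x_j$ to a maximizer of $w_j(u)e^{u\,a_j\cdot y}$.
> 2. Repeatedly choose $j\in[N]$ uniformly and resample $x_j$ from $\mu(\cdot\mid x_{-j})$.

**Theorem 1.** *There is an absolute constant $C$ for which the following holds. Let $\mu$ be a noisy table with $\|a_j\|^2\le(C\log2NM)^{-3}$ for all $j$. Then for every $f$,*
$$\mathbf{Var}_\mu f\le O(N^{3/2}M^2)\,\mathcal E_\mu(f).\tag{6}$$
*The sampler $\mathcal G$ is within total variation distance $\gamma$ of $\mu$ after $O\big(N^{5/2}M^2(N^2M^2+\log(1/\gamma))\big)$ steps. The normalizing sum of $\mu$ can be approximated within a factor $1\pm\gamma$, with probability $3/4$, in time $\mathrm{poly}(N,M,T,1/\gamma)$.*

*Proof.* Put $\epsilon=1/(2\ell NM^2)$ and $t=1/\ell-\epsilon$, so that $t\ell\ge1/2$. Let $\mu'(x)\propto\mu(x)e^{-\epsilon\|x\|^2/2}$. The ratio $\mu'/\mu$ lies in $[1/2,2]$, so it suffices to prove (6) for $\mu'$.

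Draw $x\sim\mu'$ and let $z=x+\xi/\sqrt t$. Given $z$, the table $x$ is confined. By Proposition 1(2), the negative logarithm of the density of $z$ has Hessian
$$tI-t^2\,\mathrm{Cov}(x\mid z)\succeq(t-t^2\ell-\text{tiny})I=(t\ell\epsilon-\text{tiny})I\succeq\frac\epsilon4I.$$

The gradient of $\mathbf E[f\mid z]$ is $t\,\mathrm{Cov}(f,x\mid z)$. By Proposition 1(2) again, its squared norm is at most $(2/\ell)\mathbf{Var}(f\mid z)$. Therefore
$$\mathbf{Var}\,\mathbf E[f\mid z]\le\frac8{\epsilon\ell}\,\mathbf E\mathbf{Var}(f\mid z)=16NM^2\,\mathbf E\mathbf{Var}(f\mid z).$$
Apply Proposition 2 for each $z$, and recall that conditioning can only reduce expected variance. We get
$$\mathbf{Var}_{\mu'}f\le17NM^2\,\mathbf E\mathbf{Var}(f\mid z)\le34N^{3/2}M^2\sum_j\mathbf E\mathbf{Var}(f\mid x_{-j},z)\le34N^{3/2}M^2\,\mathcal E_{\mu'}(f).$$
This proves (6).

The transition operator of $\mathcal G$ is an average of orthogonal projections, and by (6) its spectral gap is $\Omega(N^{-5/2}M^{-2})$. The starting table has probability at least $(M+1)^{-N}e^{-N^2M^2/2}$. The mixing bound follows.

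For counting we use self-reduction [20]. Fix the cells one at a time, each at a value whose conditional probability is $\Omega(1/M)$, and estimate these probabilities by sampling. Every conditional distribution is again a noisy table. The normalizing sum is the weight of the final table divided by the product of the probabilities. ∎

## 6 Datamining on Published Statistics

We now let the population be unknown. A distribution $\mathcal D$ on the $N$ record types is drawn from the Dirichlet prior with parameters $\alpha_j\ge1$. The choice $\alpha_j=1$ is the uniform prior on populations. The database consists of $n\ge1$ independent rows from $\mathcal D$.

An analyst adaptively asks $T$ counting queries. They may go to one database, or to several that hold overlapping sets of attributes. Let $\Delta\le T$ be the largest number of queries satisfied by a single type.

**Theorem 2.** *In this setting:*

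1. *Suppose the noise is Gaussian with variance $\sigma^2\ge\Delta(C\log2Nn)^3$. For every transcript, the posterior of $(x,\mathcal D)$ can be sampled within total variation distance $\gamma$. The time is polynomial in $N$, $n$, $T$, the input length and $\log(1/\gamma)$.*
2. *Suppose the noise is $\mathrm{Bin}(R,\frac12)-R/2$, with $R$ even and $R\ge4T(C\log2Nn)^3$. With probability $1-\gamma$ over the interaction the same holds, with $1/\gamma$ in place of $\log(1/\gamma)$ in the running time.*

The mechanism of [14], with privacy parameter $\delta\le1$, can take $R=T\log^6n/\delta^2$. So part 2 applies to it for large $n$ whenever there are $O(\log n)$ binary attributes.

*Proof.* 1. Given $x$, the population is Dirichlet with parameters $\alpha_j+x_j$. It therefore suffices to sample $x$. Put $S=\sum_jx_j$. The prior on tables is proportional to $\prod_jw_j(x_j)$ on the set $S=n$, where $w_j(0)=1$ and
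$$w_j(u+1)/w_j(u)=(u+\alpha_j)/(u+1).$$
These weights are log-concave because $\alpha_j\ge1$. So the posterior is a noisy table with $M=n$, conditioned on $S=n$. Multiplying by $e^{\lambda S}$ does not change this conditional law, and Theorem 1 applies for every $\lambda$.

The probability $\Pr_\lambda[S\ge n]$ increases from 0 to 1 and is $Nn$-Lipschitz in $\lambda$. It is below $1/4$ at $-\Lambda$ and above $3/4$ at $\Lambda$, where $\Lambda$ is the logarithm of $4(n+1)^N$ times the largest ratio of two table weights. This $\Lambda$ has polynomially many bits. Bisection with sampled estimates thus finds a $\lambda$ with $\Pr_\lambda[S\ge n]\in[\frac14,\frac34]$.

For this $\lambda$, the indicator $f$ of $S\ge n$ has variance at least $3/16$. Given $x_{-j}$, the law of $S$ is unimodal on at most $n+1$ points. So on at least one side of $n$, every point has probability at most that of $n$. Hence
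$$\mathbf{Var}(f\mid x_{-j})\le(n+1)\Pr[S=n\mid x_{-j}].$$
By (6), $\Pr_\lambda[S=n]=\Omega(N^{-5/2}n^{-3})$. We draw samples until one has $S=n$.

2. Let $\beta(l)$ be the probability that the noise equals $l$. For $1\le l\le R/2$, the ratio $\beta(l)/\beta(l-1)$ equals $(1-v)/(1+v)\le e^{-2v}$, with $v=(2l-1)/(R+1)$. By symmetry, for all $l$,
$$\beta(l)\le\bar\beta(l):=\beta(0)e^{-2l^2/(R+1)}.$$
By (2) and the bound $\beta(0)\le\sqrt{2/(\pi R)}$, we have $\sum_l\bar\beta(l)\le1+O(1/R)$.

Use part 1 with $\sigma^2=(R+1)/4$ to propose a table. Accept it with probability $\prod_t\beta(l_t)/\bar\beta(l_t)$, where $l_t$ is the difference between the $t$th published answer and the table's exact answer. With exact proposals, an accepted table has exactly the posterior law.

Fix the analyst's coins. Let $P(\pi)$ be the probability of transcript $\pi$, and let $\bar P(\pi)$ be the same expression with $\bar\beta$ in place of $\beta$. The acceptance probability given $\pi$ is $P(\pi)/\bar P(\pi)$. The expectation of its reciprocal is at most
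$$\sum_\pi\bar P(\pi)\le(1+O(1/R))^T=O(1).$$
By Markov's inequality, the acceptance probability is $\Omega(\gamma)$ except with probability $\gamma$. Proposals within distance a small multiple of $\gamma^2$ then suffice. ∎

### 6.1 A Logarithmic Factor Is Necessary

With less noise, summing over an integer cell leaves a periodic term in the likelihood. Many such terms can together encode a hard problem.

**Theorem 3.** *There is a constant $C'$ for which the following holds unless NP = RP. No algorithm running in time polynomial in $M$ and the input length samples, within total variation distance $1/4$, from every noisy table with uniform weights and $\|a_j\|^2\le C'/\log(2NM)$.*

*Proof.* We reduce from MAX-CUT on a graph with $m$ edges and no isolated vertices. Put $M=2m^5$. Choose a rational $\sigma$ such that $\kappa=e^{-2\pi^2\sigma^2}$ lies in $[m^{-2}/2,\ m^{-2}]$.

Create a cell $x_r$ for each vertex $r$. For each edge $\{r,r'\}$ and each sign, create $M$ queries. Each query $t$ has its own additional cell $x_t$, and
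$$(Ax-y)_t=\frac1\sigma\Big(x_t+\frac{x_r\pm x_{r'}}M-\frac{M+1}2\Big).$$
Every column has squared norm at most $1/\sigma^2=O(1/\log m)$. Since $NM$ is polynomial in $m$, the hypothesis holds for a suitable $C'$.

Sum over each $x_t$ using (2). Truncating to $\{0,\dots,M\}$ causes a relative error $e^{-\Omega(M^2/\sigma^2)}$. Up to an additive constant, query $t$ contributes
$$-2\kappa\cos\big(2\pi(x_r\pm x_{r'})/M\big)+O(\kappa^2)$$
to the log-weight of the vertex cells. Put $c_r=\cos(2\pi x_r/M)$ and $E(c)=-\sum_{\{r,r'\}}c_rc_{r'}$. The total log-weight is then a constant plus
$$4\kappa M\,E(c)+O(m^2).$$

The function $E$ is multilinear, so its maximum $E^*$ over the cube is attained at a sign vector. Such a vector is a maximum cut, and it is realized by $x_r\in\{0,M/2\}$. We have $\kappa M\ge m^3$, while the vertex cells have only $e^{O(m\log m)}$ assignments. So a sample has $E(c)>E^*-1$ with probability $1-o(1)$.

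Round the $c_r$ to $\pm1$ one at a time without decreasing $E$. On sign vectors $E$ is an integer, so the result is a maximum cut. ∎

## 7 Open Problems

**The Exact Amount of Noise.** Theorems 1 and 3 leave a gap between $\log(NM)$ and $\log^3(NM)$. Our constant $C$ is also large, and our guarantee does not cover releases whose noise variance is a small multiple of the squared sensitivity. Do natural families of queries, such as marginals, need less noise?

**Massive Databases.** Our running time is polynomial in $n$. The blurred table in the proof of Theorem 1 is log-concave at every scale, which suggests that time polynomial in $N$ and $\log n$ is possible.

**Exact Totals and Named Rows.** Theorem 2 imposes one exact constraint, the number of rows. It would be useful to allow many, such as the population of every region. It would also be interesting to treat queries on arbitrary sets of rows drawn from one unknown population, where the sampling fluctuations themselves carry information [14].
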